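\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\TV}{\mathrm{TV}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\Sinit}{S_{\mathrm{init}}}
\newcommand{\Starg}{S_{\mathrm{target}}}
\newcommand{\Tlower}{T_{\mathrm{lower}}}
\newcommand{\Tupper}{T_{\mathrm{upper}}}
\newcommand{\hT}{\widehat{T}}
\newcommand{\Wbar}{\overline{W}}
\newcommand{\out}[1]{p[#1^{\langle\hT\rangle}]}

\title{Critical windows from classification error:\\ a short proof of the master theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
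\maketitle

\begin{abstract}
We give a short proof of the master theorem of \citet{LC24} on \emph{critical windows} in diffusion models. The theorem identifies a range of noise levels at which noising and denoising one sub-mixture of the data produces, approximately, a prescribed larger sub-mixture. The original proof compares two reverse processes using Girsanov's theorem, and a later proof of \citet{LKC25} compares two posteriors.

Our proof needs neither comparison. The original sample and the denoised sample have the same joint law with the noisy one, and this reduces the theorem in one line to the error probability of a classifier. A union bound finishes the argument. The resulting estimate implies the original one, has no dependence on the dimension, and requires no log-concavity, smoothness, or moment bounds.
\end{abstract}

\section{Introduction}

A diffusion model generates data by reversing a process that gradually turns samples into Gaussian noise. Although the reverse process moves continuously, features of its output, such as the class of an image, tend to be settled during short stretches of time \citep{RA23,BBBM24}. \citet{LC24} named these stretches \emph{critical windows} and located them for mixtures of strongly log-concave distributions. Their window is defined purely by how well the noisy components can be told apart, which suggests a question:
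\begin{center}
\emph{Can the theorem be proved directly from a test that tells the components apart?}
\end{center}

\subsection{General framework}

Let $p=\sum_{i=1}^K w_ip^i$ be a mixture and let $\Sinit\subset\Starg\subset[K]$. Draw a sample from the components in $\Sinit$, noise it for time $\hT$, and denoise it using the exact score of the whole mixture. From time $\Tlower(\epsilon)$ onward, the noisy versions of $\Sinit$ and $\Starg$ are within $\epsilon$ in total variation. Up to time $\Tupper(\epsilon)$, each noisy component in $\Starg$ overlaps each one outside it by at most $\epsilon^2/2$. Section~\ref{sec:framework} gives the formal definitions.

\subsection{Our contributions}

We reprove the master theorem in the following form, where $\Wbar$ is the largest ratio of two mixing weights.

\begin{theorem}[Informal, see Theorem~\ref{thm:master}]
If $\hT\in[\Tlower(\epsilon),\Tupper(\epsilon)]$, then the law of the denoised sample is within $\epsilon+K\Wbar\epsilon^2/2$ in total variation of the sub-mixture indexed by $\Starg$.
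\end{theorem}

The idea is as follows. Call the original, noisy, and denoised samples $X$, $Y$, and $X'$, with $X$ drawn from the whole mixture. Conditioned on any event determined by $Y$, the samples $X$ and $X'$ have \emph{exactly} the same law. We would like to condition instead on the event that $X$ came from $\Starg$. Before time $\Tupper$, that event nearly coincides with one determined by $Y$, namely that a classifier assigns $Y$ to $\Starg$. Exchanging the two events costs only the error of the classifier.

\section{Related work}

\paragraph{Comparison to \citet{LC24}.}
The framework and the theorem are theirs. So is our opening step, which uses data processing to replace $\Sinit$ by $\Starg$. The substance of the theorem is that noising and denoising nearly preserves the target sub-mixture. Li and Chen approach this through Girsanov's theorem, which requires integrating a difference of scores over time. They control that difference with fourth moments, Hessian bounds for strongly log-concave densities, and inequalities between the Le Cam, Hellinger, and total variation distances. We use none of these estimates.

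\paragraph{Comparison to \citet{LKC25}.}
This is the closest work, and the simplest earlier proof that we know. It already removes Girsanov's theorem, log-concavity, and the dependence on dimension, and it covers general stochastic localization samplers. Those advances, and the idea of working at a single noise level, are due to Li, Karan, and Chen.

After the same opening step, their proof has three stages.\footnote{Our description of their proof and its constants is from memory. Nothing proved here depends on it.} It first writes the two laws as averages of posteriors, one for the whole mixture and one for the target, and moves the distance inside the average. It then bounds the distance between these posteriors by a ratio of densities, in a lemma proved by Bayes' rule. Finally it bounds the mean of that ratio using the Le Cam--Hellinger lemma of \citet{LC24}.

Here the single line \eqref{eq:key} replaces all three stages. It involves no posterior formula, no density ratio, and no distance other than total variation. Our remaining step, a union bound, is needed only because \citet{LC24} assume separation pair by pair. Under the hypothesis of \citet{LKC25}, who separate the target from its complement directly, that step disappears. We also avoid the square root lost in passing through the Hellinger distance (Remark~\ref{rem:lkc}).

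\paragraph{Posterior sampling and classification.}
The ingredients of our argument are classical. That a posterior sample can stand in for the true signal is known as the Nishimori identity \citep[see][]{ZK16}. \citet{RVR14} analyze Thompson sampling by subtracting a quantity whose mean vanishes for this reason, and \eqref{eq:key} is the same device. Bounds on the probability that a resampled \emph{label} is wrong, in terms of the best classification error, go back to \citet{CH67}; \citet[Lemma~3.1]{JKDP21} give a total variation version. \citet{MOZGL26} use class posteriors to study how labels change under noising and denoising. Our contribution is to observe that this device gives the whole master theorem, with no need to resample labels or compute their posteriors.

\section{Technical preliminaries}

\subsection{Probability and diffusion background}

\paragraph{Total variation.}
We write $\TV(P,Q)=\sup_A|P(A)-Q(A)|$. By the Hahn decomposition the supremum is attained, so there is a set $B$ with
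\begin{equation}\label{eq:test}
P(B^c)+Q(B)=1-\TV(P,Q).
\end{equation}
Applying the same Markov kernel to $P$ and $Q$ cannot increase their distance (\emph{data processing}).

\paragraph{Forward and reverse processes.}
The forward process is $\D X_t=-X_t\,\D t+\sqrt2\,\D\beta_t$, where $\beta$ is a Brownian motion in $\R^d$. If $X_0\sim q$, then $q_t$ denotes the law of $X_t$, and for $t>0$ also its smooth positive density. The reverse process for $p$ from noise level $\hT$ is
\begin{equation}\label{eq:reverse}
\D Z_s=\{Z_s+2\nabla\ln p_{\hT-s}(Z_s)\}\,\D s+\sqrt2\,\D\beta'_s,
\end{equation}
driven by a fresh Brownian motion $\beta'$. As in \citet{LC24}, it is taken to be defined, with continuous paths, on all of $[0,\hT]$, and its output is $Z_{\hT}$. It reverses the forward process in the following sense.

\begin{lemma}[Time reversal; \citealp{And82,HP86}]\label{lem:reversal}
If $X_0\sim p$ and $Z_0=X_{\hT}$, then $(Z_{\hT},X_{\hT})$ has the same law as $(X_0,X_{\hT})$.
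\end{lemma}

This standard fact has nothing to do with mixtures, and it also underlies the treatment of diffusions in \citet{LKC25}. We recall its proof in Appendix~\ref{app:reversal}.

\subsection{Main framework: the noising and denoising experiment}\label{sec:framework}

Let $p=\sum_{i\in[K]}w_ip^i$, where the $p^i$ are probability measures on $\R^d$ and the weights are positive and sum to $1$. For nonempty $S\subset[K]$, put
\[
w_S=\sum_{i\in S}w_i,\qquad p^S=\frac1{w_S}\sum_{i\in S}w_ip^i,\qquad \Wbar=\max_{i,j\in[K]}\frac{w_i}{w_j}.
\]
One experiment serves for all $S$ at once:
\begin{enumerate}
\item Draw a label $I$ with $\Pr[I=i]=w_i$, and then a sample $X\sim p^I$.
\item Obtain $Y$ from $X$ by running the forward process for time $\hT$.
\item Let $X'$ be the output of \eqref{eq:reverse} started at $Y$.
\end{enumerate}
Conditioned on $I\in S$, the sample $X$ has law $p^S$ and $Y$ has law $p^S_{\hT}$. Since $\beta'$ is independent of $(I,X,Y)$, the conditional law of $X'$ is the output law of \eqref{eq:reverse} initialized at $p^S_{\hT}$. Following \citet{LC24}, we denote it by $\out{S}$.

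Fix a horizon $T$, nonempty sets $\Sinit\subset\Starg\subset[K]$, and $\epsilon>0$. The critical times are
\begin{align*}
\Tlower(\epsilon)&=\inf\{t\in[0,T]:\TV(p_t^{\Sinit},p_t^{\Starg})\le\epsilon\},\\
\Tupper(\epsilon)&=\sup\{t\in[0,T]:\TV(p^i_t,p^j_t)\ge1-\epsilon^2/2\ \text{ for all } i\in\Starg,\ j\notin\Starg\},
\end{align*}
with $\inf\emptyset=+\infty$ and $\sup\emptyset=-\infty$. These distances are nonincreasing and continuous in $t$ (Appendix~\ref{app:endpoints}). Hence every $\hT$ with $\Tlower(\epsilon)\le\hT\le\Tupper(\epsilon)$ satisfies
\begin{align}
\TV(p_{\hT}^{\Sinit},p_{\hT}^{\Starg})&\le\epsilon,\label{eq:close}\\
1-\TV(p^i_{\hT},p^j_{\hT})&\le\epsilon^2/2\qquad\text{for all } i\in\Starg,\ j\notin\Starg.\label{eq:far}
\end{align}

\section{The master theorem}

For $\hT$ in this window, the master theorem of \citet[Section~4]{LC24} asserts that
\begin{equation}\label{eq:original}
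\TV(\out{\Sinit},p^{\Starg})\lesssim\epsilon\sqrt{\Wbar}\,K^2\Bigl(\overline R^2+M^2+\sqrt M\,\Psi^4+\sqrt{\overline M}\Bigr).
\end{equation}
There the components are assumed to be $1/\Psi^2$-strongly log-concave with Lipschitz scores, $\overline R$ bounds the norms of their means, $M\ge1$ bounds their fourth moments, and $\overline M$ bounds the fourth moments of their scores. Because $M\ge1$, the factor in parentheses is at least $1$. So \eqref{eq:original} follows from the next statement, which makes none of these assumptions.

\subsection{Main result and proof}

\begin{theorem}\label{thm:master}
If $\Tlower(\epsilon)\le\hT\le\Tupper(\epsilon)$, then
\[
\TV(\out{\Sinit},p^{\Starg})\le\min\Bigl\{1,\ \epsilon+\tfrac12K\Wbar\epsilon^2\Bigr\}\le2\epsilon\sqrt{K\Wbar}.
\]
\end{theorem}

\begin{proof}
Write $S=\Starg$. By \eqref{eq:close} and data processing, $\TV(\out{\Sinit},\out{S})\le\epsilon$. It remains to compare $\out{S}$ with $p^S$.

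View a Borel set $B\subset\R^d$ as a classifier that guesses $I\in S$ when $Y\in B$, and let $\err(B)=\Pr[\one_S(I)\ne\one_B(Y)]$. For any Borel set $A$, the variable $D=\one_A(X')-\one_A(X)$ satisfies $|D|\le1$, and $\E[D\,\one_B(Y)]=0$ by Lemma~\ref{lem:reversal}. Therefore
\begin{equation}\label{eq:key}
w_S\,\bigl|\out{S}(A)-p^S(A)\bigr|=\bigl|\E[D\,\one_S(I)]\bigr|=\bigl|\E[D\,(\one_S(I)-\one_B(Y))]\bigr|\le\err(B).
\end{equation}

For $i\in S$ and $j\notin S$, Eqs.~\eqref{eq:test} and \eqref{eq:far} give a set $B_{ij}$ with $p^i_{\hT}(B_{ij}^c)+p^j_{\hT}(B_{ij})\le\epsilon^2/2$. Take $B=\bigcup_{i\in S}\bigcap_{j\notin S}B_{ij}$, an empty intersection being $\R^d$. If $B$ errs when $I=i\in S$, then $Y\notin B_{ij}$ for some $j$. If it errs when $I=j\notin S$, then $Y\in B_{ij}$ for some $i$. A union bound and $\max(w_i,w_j)\le\Wbar w_i$ give
\[
\err(B)\le\sum_{i\in S}\sum_{j\notin S}\Bigl(w_i\,p^i_{\hT}(B_{ij}^c)+w_j\,p^j_{\hT}(B_{ij})\Bigr)\le w_S\,K\Wbar\,\epsilon^2/2.
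\]
So $\TV(\out{S},p^S)\le K\Wbar\epsilon^2/2$ by \eqref{eq:key}, and the triangle inequality yields the first bound. The second follows from $\min\{1,\epsilon+x\}\le\epsilon+\sqrt x$ for $x\ge0$ and $K\Wbar\ge1$.
\end{proof}

\begin{remark}\label{rem:lkc}
Suppose, as in \citet{LKC25}, that \eqref{eq:far} is replaced by $\TV(p^S_{\hT},p^{[K]\setminus S}_{\hT})\ge1-\epsilon^2$. Then \eqref{eq:test} directly supplies a set $B$ with $\err(B)\le\max(w_S,1-w_S)\,\epsilon^2$. Together with \eqref{eq:close} and \eqref{eq:key}, this gives
\[
\TV(\out{\Sinit},p^{S})\le\epsilon+\max(1,W)\,\epsilon^2,\qquad W=\frac{1-w_S}{w_S}.
\]
In their bound, the second term is of order $\max(1,W)\,\epsilon$.
\end{remark}

\begin{remark}\label{rem:delta}
The two tolerances play separate roles. If the right side of \eqref{eq:far} is replaced by any $\delta\ge0$, the same proof gives the bound $\epsilon+K\Wbar\delta$.
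\end{remark}

\section{Instantiating the theorem}

To illustrate the bound, we revisit the first example of \citet{LC24}.

\begin{example}[Gaussians with identity covariance]
Let $p^i=\mathcal N(\mu_i,\mathrm{Id})$, $\Starg\ne[K]$, and $0<\epsilon<1$. Put
\[
\rho=\max_{i\in\Sinit,\,j\in\Starg}\|\mu_i-\mu_j\|,\qquad \Delta=\min_{i\in\Starg,\,j\notin\Starg}\|\mu_i-\mu_j\|.
\]
Then $\TV(\out{\Sinit},p^{\Starg})\le2\epsilon$ for every $\hT\in[0,T]$ with
\[
\ln\rho+\ln\frac1\epsilon\ \le\ \hT\ \le\ \ln\Delta-\frac12\ln\Bigl(8\ln\frac{K\Wbar}{\epsilon}\Bigr).
\]
\end{example}

\begin{proof}
Let $r=e^{-\hT}\|\mu_i-\mu_j\|$ and let $\Phi$ be the standard normal distribution function. Then $\TV(p^i_{\hT},p^j_{\hT})=1-2\Phi(-r/2)$, which lies between $1-e^{-r^2/8}$ and $r$. The lower bound on $\hT$ thus gives \eqref{eq:close}, by convexity of total variation. The upper bound gives \eqref{eq:far} with right side $\delta=\epsilon/(K\Wbar)$. Now apply Remark~\ref{rem:delta}.
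\end{proof}

The leading terms $\ln\rho$ and $\ln\Delta$ agree with theirs, and the radius $\overline R$ no longer appears.

\section{Conclusion}

Noising and denoising moves a sub-mixture, in total variation, by at most the error of recognizing it from the noisy sample, divided by its weight. The master theorem is this statement combined with data processing and a union bound.

\paragraph{Limitations and future directions.}
Eq.~\eqref{eq:key} holds for any noising procedure and any denoiser under which $(X',Y)$ and $(X,Y)$ have the same law. The probability flow ODE has the correct marginals but not this joint law, so our argument does not cover it. It would be interesting to find an equally short treatment of deterministic samplers. Like the original theorem, ours assumes an exact score and continuous time.

\appendix

\section{Deferred proofs}

Both facts below are standard and are included only for completeness.

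\subsection{Proof of Lemma~\ref{lem:reversal}}\label{app:reversal}

We follow the martingale argument given in \citet[Theorem~3.1]{Boz26}. The case $\hT=0$ is trivial, so fix $0<\tau<\hT$ and a bounded continuous function $\varphi$. Let $k_t(x,\cdot)$ be the density of $\mathcal N(e^{-t}x,(1-e^{-2t})\mathrm{Id})$. For $t>\tau$, define
\[
u_t(y)=\E[\varphi(X_\tau)\mid X_t=y]=\frac1{p_t(y)}\int\varphi(x)\,p_\tau(x)\,k_{t-\tau}(x,y)\,\D x.
\]
This function is smooth and bounded by $\sup|\varphi|$. Since $p_\tau$ is bounded, continuous, and positive, $u_t\to\varphi$ locally uniformly as $t\downarrow\tau$. Both $p_t$ and $u_tp_t$ solve the Fokker--Planck equation $\partial_tf=\Delta f+\nabla\cdot(yf)$, where $\Delta$ is now the Laplacian. The product rule therefore gives
\[
\partial_tu_t=\Delta u_t+(y+2\nabla\ln p_t)\cdot\nabla u_t.
\]
By It\^o's formula and \eqref{eq:reverse}, $u_{\hT-s}(Z_s)$ is a local martingale for $0\le s<\hT-\tau$. It is bounded, hence a martingale, and it converges to $\varphi(Z_{\hT-\tau})$ as $s\uparrow\hT-\tau$. Since $Z_0=X_{\hT}$, every bounded measurable $\psi$ satisfies
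\[
\E[\varphi(Z_{\hT-\tau})\,\psi(X_{\hT})]=\E[u_{\hT}(X_{\hT})\,\psi(X_{\hT})]=\E[\varphi(X_\tau)\,\psi(X_{\hT})].
\]
Letting $\tau\downarrow0$ proves the lemma, by continuity of paths and bounded convergence. \qed

\subsection{Monotonicity and continuity of total variation}\label{app:endpoints}

Let $q,q'$ be probability measures on $\R^d$ and put $g(t)=\TV(q_t,q'_t)$. By data processing, $g$ is nonincreasing. For $t>0$, the densities $q_t(y)$ and $q'_t(y)$ are continuous in $t$ by bounded convergence, so $g$ is continuous there by Scheff\'e's lemma. As $t\downarrow0$, we have $q_t\to q$ and $q'_t\to q'$ weakly. Total variation is lower semicontinuous under weak convergence, so $g(0)\le\lim_{t\downarrow0}g(t)\le g(0)$.

Thus the sets defining $\Tlower$ and $\Tupper$, when nonempty, are the closed intervals $[\Tlower,T]$ and $[0,\Tupper]$. This gives \eqref{eq:close} and \eqref{eq:far} throughout the window, endpoints included. \qed

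\end{document}
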